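# Global Optimization and Forced Differential Equations: Polynomial Time for Truncated Objectives in Fixed Dimension, and a Lower Bound for White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a real function on $\mathbb R^N$. We consider steepest descent driven by an additive forcing chosen without knowledge of $f$, and ask how soon the endpoint of the trajectory can have a value within $\delta$ of $\min f$. For every fixed $N$ we construct a forcing that achieves this, with high probability, in time polynomial in $1/\delta$. It works for all functions with given bounds on their first two derivatives that are nonpositive and vanish outside the unit ball. For $N=1$ this truncation is not needed: if $|f'|\le1$ and the $\delta$-minimizers lie in $[-1,1]$, a square wave takes time $O(\delta^{-1}\log\delta^{-1})$, and no forcing improves on the order $\delta^{-1}$. White noise, the forcing proposed by Aluffi-Pentini, Parisi and Zirilli, needs total variance at least of order $\exp(c\,\delta^{-1/2})$ on both classes. This holds for every schedule of the noise coefficient, monotone or not.

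**Key Words:** Global optimization, stochastic differential equations, forced gradient flows, lower bounds.

## 1. Introduction

Let $f:\mathbb R^N\to\mathbb R$ attain its minimum and let $\delta>0$. We want to reach the set of $\delta$-minimizers

$$S_\delta(f)=\{x: f(x)\le \min f+\delta\}.$$

Aluffi-Pentini, Parisi and Zirilli [1] argued that an ordinary differential equation cannot solve this problem satisfactorily, because it sees $f$ only along one trajectory. They proposed the stochastic equation

$$dx=-\nabla f(x)\,dt+\varepsilon(t)\,dW, \tag{1.1}$$

where $W$ is a Wiener process and $\varepsilon(t)$ tends to zero very slowly. Convergence was proved in [2–4]. For constant and logarithmic temperature schedules, the time needed to reach $S_\delta(f)$ is exponential in $1/\delta$; see [5] for recent upper and lower bounds. Known ways around this cost add something to the equation, such as storage of the best state [5] or exchanges between trajectories [6].

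We ask how far (1.1) can be improved by changing only the noise. We therefore study

$$dx=-\nabla f(x)\,dt+dw(t), \tag{1.2}$$

where the path $w$ is fixed in advance and does not depend on $f$. The output is the endpoint $x(T)$. No function value is computed, stored or compared. We prove three results.

1. Fix $N\ge2$. Suppose that $f\le0$, that $f$ vanishes outside the unit ball, and that its first two derivatives obey given bounds. Then one forcing reaches $S_\delta(f)$ with probability $1-p$ in time polynomial in $1/(p\delta)$. The Euler scheme does so in polynomially many steps (Theorem 5.3).
2. For $N=1$, $|f'|\le1$ and $S_\delta(f)\subset[-1,1]$, the best possible time at fixed confidence is of order $1/\delta$, up to a logarithm (Theorems 4.2 and 4.3).
3. On both classes, with the bound on the second derivatives at least 64, equation (1.1) succeeds with probability $2/3$ only if $\int_0^T\varepsilon^2dt\ge c\exp(c\,\delta^{-1/2})$. If the second derivatives are unrestricted, the exponent becomes $c/\delta$ (Theorem 6.1).

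We are not aware of an earlier subexponential bound for an equation of the form (1.2) on such classes. The closest work we know is one-dimensional. Tan, Nešić, Mareels and Astolfi [7] use a sinusoidal dither of decreasing amplitude in extremum seeking. Their conditions for global convergence hold for quartic polynomials and can fail in degree six. Arıkan, Burachik and Kaya [8] follow critical points of the average of $f$ over a shrinking interval, and prove global optimality for quartics. The same average underlies our square wave. Catoni [9] proved lower bounds for annealing on finite sets with decreasing schedules.

We also borrow several classical devices: fast switching from control theory [10], isolation of a minimizer by a random linear term [11], reduction of a search to one dimension [12], and Siegmund duality [13]. Steering many systems by one control is the subject of ensemble controllability [14].

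Section 2 describes the method and Section 3 contains the basic estimates. The cases $N=1$ and $N\ge2$ are treated in Sections 4 and 5. Section 6 gives the lower bound for white noise, and Section 7 draws some conclusions.

## 2. The method

A *forcing* is a continuous path $w$, possibly random, with $w(0)=0$. We read (1.2) as an integral equation and always take $|x(0)|\le1$. The corresponding Euler scheme is

$$x_{k+1}=x_k-h\nabla f(x_k)+\xi_k, \tag{2.1}$$

with a constant step $h$ and *kicks* $\xi_k$ independent of $f$.

We use two classes of $C^2$ functions:

- $\mathcal A(\delta)$ consists of the $f:\mathbb R\to\mathbb R$ with $|f'|\le1$ and $\emptyset\ne S_\delta(f)\subset[-1,1]$.
- $\mathcal T_N(L)$, for $L\ge1$, consists of the $f:\mathbb R^N\to(-\infty,0]$ with $|\nabla f|\le1$, $\|\nabla^2f\|\le L$, and $f(x)=0$ for $|x|\ge1$.

A function of $\mathcal T_1(L)$ either lies in $\mathcal A(\delta)$ or has $S_\delta(f)=\mathbb R$.

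**Remark 2.1.** Suppose that a smooth $f$ has a global minimizer in $\{|x|\le1/2\}$. Subtract its maximum over the unit ball, and multiply by a cutoff supported in that ball and equal to 1 on $\{|x|\le1/2\}$. For small $\delta$ this creates no new $\delta$-minimizers, and a positive multiple of the result lies in some $\mathcal T_N(L)$.

The idea of the method is as follows. Sweep $x$ rapidly back and forth over an interval $[y,z]$ at constant speed. The mean force is $(f(y)-f(z))/(z-y)$, so the interval slides toward its lower end. If one end reaches a global minimizer, the interval slides so as to keep that minimizer inside. We can therefore shrink the interval slowly onto it. Ties are broken by one random number $\theta$, and the forcings of Theorems 4.2 and 5.3 have the form $w_0+\theta w_1$ with $w_0,w_1$ deterministic.

**Remark 2.2.** Some randomness is necessary. Let $\psi\le0$ be a small nonzero bump supported in $\{|x|\le1/2\}$, let $\delta<|\min\psi|/2$, and put

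$$f_\lambda(x)=(1-\lambda)\psi(x-e_1/2)+\lambda\psi(x+e_1/2),\qquad 0\le\lambda\le1.$$

For deterministic $w$, the endpoint $x(T)$ is continuous in $\lambda$. Success at $\lambda=0$ and $\lambda=1$ puts it on opposite sides of $\{x_1=0\}$. For some $\lambda$ it therefore lies on this hyperplane, which does not meet $S_\delta(f_\lambda)$.

## 3. The basic estimates

We say that $g$ has *growth $\kappa$ at $s^*$* on an interval $I\ni s^*$ if $g(s)-g(s^*)\ge\kappa(s-s^*)^2$ for all $s\in I$.

**Lemma 3.1.** Let $g$ be $K$-Lipschitz on $I$ with growth $\kappa$ at $s^*$. Let $y\le s^*\le z$ be points of $I$, and suppose $0<hK\le1/2$ and $\eta\le\kappa(z-y)^2/4$. Then

$$y+h\big(g(y)-g(z)+\eta\big)\le s^*\le z+h\big(g(y)-g(z)-\eta\big).$$

*Proof.* Take $g(s^*)=0$. One of $y,z$ is at distance at least $(z-y)/2$ from $s^*$, so $\eta\le g(y)+g(z)$. The left side is then at most $y+2hg(y)\le y+2hK(s^*-y)\le s^*$. The other inequality is symmetric. ∎

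**Lemma 3.2.** Let $g$ be continuous on a compact interval $I$, let $0<p<1$, and let $\theta$ be uniform on $[-\theta_0,\theta_0]$. With probability at least $1-p$, the function $g_\theta(s)=g(s)+\theta s$ has growth

$$\kappa=\frac{p\,\theta_0}{6|I|}$$

on $I$ at its minimizer.

*Proof.* For real $\theta$, let $s(\theta)$ be the smallest minimizer of $g_\theta$ on $I$. This function is nonincreasing, so $\mu=-ds$ is a positive measure of mass at most $|I|$.

By the Hardy–Littlewood inequality, the points lying in some interval $J$ with $\mu(J)>A|J|$ form a set of measure at most $3|I|/A$. Take $A=3|I|/(2p\theta_0)$. Then, with probability at least $1-p$,

$$|s(\theta')-s(\theta)|\le A|\theta'-\theta|\quad\text{for all }\theta'.$$

Fix such a $\theta$ and a point $s=s(\theta)+\rho\in I$ with $\rho>0$. Put $t=\rho/(2A)$ and $s'=s(\theta-t)$, so that $s-s'\ge\rho/2$. Since $s'$ minimizes $g_{\theta-t}$,

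$$g_\theta(s)\ge g_\theta(s')+t(s-s')\ge g_\theta(s(\theta))+\frac{\rho^2}{4A}.$$

The case $\rho<0$ is symmetric, and $1/(4A)=\kappa$. ∎

## 4. The one-dimensional case

In this section all constants are absolute.

**Proposition 4.1.** Let $0<\kappa,\rho\le1$. There is a deterministic square wave $u(t)=\pm M$, with $M=C/(\kappa\rho^2)$ and duration $T\le1+16\kappa^{-1}\log(12/\rho)$, having the following property. If $g\in C^2$ has $|g'|\le2$ and growth $\kappa$ on $[-8,8]$ at a point $s^*\in[-1,1]$, then every solution of

$$\dot x=-g'(x)+u(t),\qquad |x(0)|\le1,$$

satisfies $|x(T)-s^*|\le2\rho$.

*Proof.* A *stroke of length $\ell\le6$* is a time interval of duration $\ell/M$ on which $u=\pm M$ is constant. Let $y$ and $z$ be the left and right ends of the segment traversed. The chain rule gives

$$M\int g'(x)\,dt=g(z)-g(y)\pm\int g'(x)^2dt.$$

The displacement during the stroke is therefore

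$$\pm\ell+\frac{g(y)-g(z)}{M}+O(M^{-2}). \tag{4.1}$$

Begin with a left stroke of length 3, ending at $y_0$. Put

$$\ell_0=6,\qquad d_k=\frac{\kappa\ell_k^2}{16M},\qquad \ell_{k+1}=\ell_k-2d_k.$$

From $y_k$ make a right stroke of length $\ell_k$, ending at $z_k$. Then make a left stroke of length $\ell_k-d_k$, ending at $y_{k+1}$.

By (4.1) we have $y_0\le-1$, $z_0\ge1$ and $z_k-y_k=\ell_k+O(1/M)$. Moreover $y_{k+1}-y_k$ and $z_{k+1}-z_k$ are $O(1/M)$. Adding (4.1) over consecutive strokes gives

$$y_{k+1}=y_k+\tfrac2M\big(g(y_k)-g(z_k)\big)+d_k+O(M^{-2}),$$

$$z_{k+1}=z_k+\tfrac2M\big(g(y_k)-g(z_k)\big)-d_k+O(M^{-2}).$$

Put $h=2/M$ and $\eta=\kappa\ell_k^2/16$. If $C$ is large and $\ell_k\ge\rho$, then $d_k+O(M^{-2})\le h\eta$ and $\ell_k/2\le z_k-y_k\le7$. Lemma 3.1 now shows by induction that $s^*\in[y_k,z_k]\subset[-8,8]$, up to and including the first $k$ with $\ell_k<\rho$. We stop at this $y_k$. Then $|y_k-s^*|\le2\rho$ and $\ell_k\ge\rho/2$.

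The $k$-th pair of strokes lasts at most $2\ell_k/M\le16\kappa^{-1}\log(\ell_k/\ell_{k+1})$. Summing gives the bound on $T$. ∎

Every $C^2$ function with a unique, nondegenerate global minimizer has some positive growth on each compact interval containing that point. In one dimension, a nonautonomous ordinary differential equation therefore finds such a minimizer, given bounds on its location, on the growth and on the slope.

**Theorem 4.2.** Let $0<\delta\le1/2$ and $0<p<1$. There are a time $T\le C(p\delta)^{-1}\log(1/\delta)$ and a forcing with $|\dot w|\le C/(p\delta^3)$ such that

$$\mathbb P\{x(T)\in S_\delta(f)\}\ge1-p\qquad\text{for all } f\in\mathcal A(\delta),\ |x(0)|\le1.$$

*Proof.* Apply Lemma 3.2 to $f$ on $I=[-8,8]$ with $\theta_0=\delta/32$. The term $\theta s$ varies by at most $\delta/2$ on $I$. The minimizer $s^*$ of $f_\theta$ on $I$ therefore lies in $S_{\delta/2}(f)\subset[-1,1]$.

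Take $\dot w=u-\theta$, where $u$ is the square wave of Proposition 4.1 for $\rho=\delta/4$ and the value of $\kappa$ in Lemma 3.2. Equation (1.2) becomes $\dot x=-f_\theta'(x)+u$. With probability at least $1-p$ we obtain $|x(T)-s^*|\le\delta/2$. ∎

**Theorem 4.3.** Let $\delta\le1/100$ and $x(0)=0$. If a forcing gives $\mathbb P\{x(T)\in S_\delta(f)\}>1/2$ for every $f\in\mathcal A(\delta)$, then $T\ge1/(64\delta)$.

*Proof.* Let $\varphi\in C^2$ be even and convex, zero on $[-1/4,1/4]$, with $\varphi'=1/2$ on $[1/2,\infty)$. The functions $f_\pm=\varphi\pm8\delta x$ lie in $\mathcal A(\delta)$ and have minima at most $-2\delta$. Hence $S_\delta(f_+)\subset[-1,-1/8]$ and $S_\delta(f_-)\subset[1/8,1]$.

Some realization of $w$ succeeds for both functions. By convexity, the distance between the two corresponding solutions grows at rate at most $16\delta$. Thus $16\delta T\ge1/4$. ∎

## 5. The N-dimensional case

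For $N\ge2$ a sweep along a segment also produces a transverse force, which pushes the segment off its line. We overcome this by using $f$ twice. Sampled along segments, it supplies the values to be compared. Averaged over large regions, it supplies vector fields of our choice, multiplied by the unknown number $\int|f|$.

For a function $F$ and a finite positive measure $\nu$, put

$$G_\nu(y)=-\int\nabla F(y+r)\,\nu(dr).$$

**Lemma 5.1.** Let $R,L\ge1$ and $0<\beta<1$. Let $\nu$ have mass at most $R$ and support in $\{|r|\le R\}$, and let $|u|\le R$. Suppose

$$\tau\le\frac{\beta}{LR^2},\qquad h\le\frac{\tau\beta}{Q},\qquad Q=\big\lceil2\sqrt N\,LR^2/\beta\big\rceil^N.$$

There is a sequence of kicks and of at most $\tau R/h$ gradient steps of size $h$ with the following property. For every $F$ with $|\nabla F|\le1$ and $\|\nabla^2F\|\le L$, it takes every point $y$ to

$$y+\tau\big(G_\nu(y)+u\big)+e,\qquad |e|\le5\tau\beta. \tag{5.1}$$

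A piecewise linear forcing in (1.2) achieves the same in time at most $\tau(R+1)$.

*Proof.* Divide $[-R,R]^N$ into $Q$ cubes of diameter at most $\beta/(LR)$. Form a list $r_1,\dots,r_n$ in which the centre of each cube $D$ occurs $\lfloor\tau\nu(D)/h\rfloor$ times. Then $nh\le\tau R$. Kick by $r_1$, take a step, kick by $r_2-r_1$, take a step, and so on, ending with the kick $\tau u-r_n$.

In continuous time, replace each step by a pause of $w$ of duration $h$. Perform the kicks linearly, in total time $\tau\beta$; this contributes an error at most $\tau\beta$.

In both cases the $i$-th gradient is evaluated within $2\tau R$ of $y+r_i$. Replacing it by $\nabla F(y+r_i)$ costs at most $2L\tau^2R^2\le2\tau\beta$ in total. Replacing the cubes by their centres costs at most $\tau\beta$, and rounding the multiplicities costs at most $Qh\le\tau\beta$. ∎

We call (5.1) a *move*. Consecutive kicks can be merged, so a succession of moves fits the scheme (2.1). The initial gradient step of that scheme displaces $x_0$ by at most $h$.

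**Lemma 5.2.** Let $F\le0$ be $C^2$ and supported in $\{|x|\le2\}$, with $\int|F|=m$ and $\int x|F|\,dx=0$. Given a locally bounded measurable function $P$ and a radius $R_0$, there is a positive measure $\nu$, independent of $F$, such that

$$G_\nu(y)=-\nabla(|F|*P)(y)\qquad\text{for }|y|\le R_0.$$

It is supported in $\{|r|\le R_0+2\}$, and its density is at most twice the supremum of $|P|$ on that ball. If $P$ is a quadratic polynomial on a neighbourhood of $\{x:|x-y|\le2\}$, then $G_\nu(y)=-m\nabla P(y)$.

*Proof.* Give $\nu$ the density $\sup|P|-P(-r)$ on the ball. The constant term contributes nothing, because $\int\nabla F=0$. The other term contributes $\nabla(F*P)=-\nabla(|F|*P)$. If $P$ is quadratic, then $|F|*P=mP+\text{const}$, since the first moments of $|F|$ vanish. ∎

We call this measure the *kernel of $P$*.

**Theorem 5.3.** Let $N\ge2$, $L\ge1$ and $0<\delta,p\le1/2$. There are a forcing and a time $T\le(p\delta)^{-C}$, where $C$ depends only on $N$, such that

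$$\mathbb P\{x(T)\in S_\delta(f)\}\ge1-p\qquad\text{for all } f\in\mathcal T_N(L),\ |x(0)|\le1.$$

The same conclusion holds for the last iterate of (2.1), with suitable $h$ and $\xi_k$, after at most $(L/(p\delta))^{C}$ steps.

*Proof.* Constants in this proof depend only on $N$. It suffices to reach $S_{C\delta}(f)$ for small $\delta$. We may assume $\min f<-\delta$, since otherwise every point is a $\delta$-minimizer. Then

$$m_0:=c\,\delta^{N+1}\le m:=\int|f|\le C.$$

Let $\bar x$ be the centroid of $|f|$, and put $F(y)=f(y+\bar x)$. This function satisfies the hypotheses of Lemma 5.2. The change of coordinates $y=x-\bar x$ does not affect the forcing, and the first move starts from $|y|\le3$. We write $y=y_1e_1+y_\perp$.

*Step 1: the parameters.* Let $z_1,\dots,z_J$ be a $\delta$-net of the ball of radius 2, contained in that ball, with $J\le C\delta^{-N}$. Put $q_j=z_j+4e_2$. The ratios $q_{j,1}/q_{j,2}$ of the first two coordinates lie in $[-1,1]$, and we number the points so that these ratios are nondecreasing. Set

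$$s_j=20j,\qquad a_0=20J+2,\qquad I=[-3a_0,3a_0],$$

$$R_1=\frac{a_0}{\delta m_0^3},\qquad \omega=R_1^{-2},\qquad \Lambda=\frac1{m_0\omega^2},$$

$$\theta_0=\frac{\delta}{6a_0},\qquad \kappa=\frac{p\theta_0}{6|I|},\qquad \eta=\kappa\omega^2,\qquad b=\frac{\eta}{8J},\qquad \Lambda'=\frac{2a_0J+1}{m_0b}.$$

All kernels are taken with $R_0=R_1^2$. The measures and vectors used below have a common bound $R$ in the sense of Lemma 5.1. These quantities and their reciprocals are polynomially bounded in $1/(p\delta)$, and none involves $L$.

Choose $5\beta\le m_0b/2$. Then choose $\tau$, with $1/\tau$ an integer, and $h$ as in Lemma 5.1. We also require $\tau R_1^3\le1$, $\tau\Lambda'm\le1$ and $\tau K\le1/2$, where $K=C\Lambda a_0$ bounds the slope on $I$ of the function $g_\theta$ defined next. All these conditions can be met with $1/\tau$ and $1/h$ polynomial in $L/(p\delta)$.

*Step 2: a function of one variable.* Define

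$$U(s)=\min_j(s-s_j)^2,\qquad \bar U(s)=\int|F(x)|\,U(s-x_1)\,dx,\qquad m_2=\int x_1^2|F|\,dx\le4m,$$

$$g(s)=\sum_jF\big(z_j+(s-s_j)e_1\big)+\Lambda\big(\bar U(s)-m_2\big).$$

The $j$-th term of the sum vanishes unless $|s-s_j|\le4$. Hence, for $|s-s_j|\le8$,

$$g(s)=F\big(z_j+(s-s_j)e_1\big)+\Lambda m(s-s_j)^2. \tag{5.2}$$

At distance at least 8 from all the $s_j$ we have $\bar U\ge36m$, so $g\ge32\Lambda m>1$ there. Also $\min_jg(s_j)\le\min F+\delta$.

Draw $\theta$ uniformly from $[-\theta_0,\theta_0]$. By Lemma 3.2, with probability at least $1-p$ the function $g_\theta$ has growth $\kappa$ on $I$ at a point $s^*$. We assume this from now on. Since $\theta s$ varies by at most $\delta$ on $I$, we have $g(s^*)\le\min F+2\delta$. By (5.2) there is an index $j$ with

$$|s^*-s_j|\le\omega,\qquad F(z_j)\le\min F+3\delta. \tag{5.3}$$

*Step 3: reaching $s_je_1$.* First make $\lceil\log(6/b)/(\tau m_0)\rceil$ moves with the kernel of $|y|^2/2$ and $u=0$. Each multiplies $y$ by $1-\tau m$, up to the error in (5.1). Afterwards $|y|\le b$.

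Next let $a$ decrease from $a_0$, by $\tau\eta/2$ after each move, until $a\le\omega$. For the move with parameter $a$, take $u=-2a\theta e_1$ and let $\nu$ be the sum of two measures:

- length measure on each of the $J$ segments $\{z_i+(t-s_i)e_1:|t|\le a\}$;
- the kernel of $P(y)=\Lambda\int_{-a}^aU(y_1+t)\,dt+\frac12\Lambda'|y_\perp|^2$.

The transverse component of $G_\nu+u$ is $-\Lambda'm\,y_\perp$ plus a term of norm at most $2a_0J$. By the choice of $\Lambda'$, the bound $|y_\perp|\le b$ is preserved.

Integrating $\partial_1F$ along the segments shows that the first component is

$$g_\theta(y_1-a)-g_\theta(y_1+a),$$

up to an error at most $2J|y_\perp|\le\eta/4$. Each move therefore changes $y_1$ by $\tau$ times this difference, up to an error at most $\tau\eta/2$.

Initially $s^*\in[y_1-a,y_1+a]$. While $a>\omega$ we have $\eta\le\kappa a^2$. Lemma 3.1 with step $\tau$ then shows that this inclusion persists, and in particular that both ends stay in $I$. At the end, (5.3) gives

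$$|y-s_je_1|\le3\omega. \tag{5.4}$$

*Step 4: passing from $s_je_1$ to $z_j$.* The forcing knows neither $j$ nor $m$. We send the point far out in the direction $q_j$ and bring it back by a common radial field, so that $m$ cancels.

Consider the rays $\Gamma_i=\{s_ie_1+\lambda q_i:\lambda\ge0\}$. Take points on two different rays whose second coordinates differ by $d\ge0$. By our numbering, their first coordinates differ by at least $20-d$. The rays are therefore at mutual distance at least 10.

Choose a $C^2$ function $V$ with $V(\varrho)=\varrho$ for $\varrho\le R_1$, constant for $\varrho\ge2R_1$, and satisfying $0\le V'\le1$ and $|V''|\le C/R_1$. Put

$$H(v)=\int_0^{|v|}V(\varrho)\,d\varrho,\qquad \chi(\varrho)=\int_1^\varrho\frac{dt}{V(t)}.$$

The third derivatives of $H$ are $O(1/R_1)$ and vanish for $|v|<R_1$. Taylor's formula gives

$$\nabla(|F|*H)(v)=m\nabla H(v)+O(m/R_1), \tag{5.5}$$

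with no error when $|v|<R_1-2$.

Let $n_1=\lceil\log R_1/(\tau m_0)\rceil$. We make two series of $n_1$ moves, all with $u=0$.

- The first series uses the kernel of the function equal to $-H(y-s_ie_1+q_i)$ within distance 4 of $\Gamma_i$, for each $i$, and equal to zero elsewhere. During it we write $v=y-s_je_1+q_j$.
- The second series uses the kernel of $H$. During it we write $v=y$.

Interpolate the moves linearly in a parameter $\sigma$ that increases by $\tau m$ per move. Each series has the same duration $S=n_1\tau m$, and

$$\log R_1\le S\le Cm_0^{-1}\log R_1.$$

By the choice of $R_1$, the ratio $S^2/R_1$ tends to zero with $\delta$.

Suppose that $|v|\ge1$, that $|y|\le R_0$, and, in the first series, that $y$ is within distance 1 of $\Gamma_j$. Then (5.1), (5.5) and the bounds on $\beta$ and $\tau$ give

$$\frac{dv}{d\sigma}=\pm V(|v|)\frac v{|v|}+e,\qquad |e|\le CR_1^{-2}\,V(|v|),$$

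with the sign $+$ in the first series and $-$ in the second. Since $V(\varrho)\le\varrho$, it follows that

$$\frac v{|v|}\ \text{ and }\ \chi(|v|)\mp\sigma\ \text{ vary by }O(S/R_1^2)\text{ during each series.} \tag{5.6}$$

The first series starts at $v=q_j+O(\omega)$, by (5.4), and $2\le|q_j|\le6$. Throughout it, $|v|\le CR_1S$. By (5.6), the distance of $y$ from $\Gamma_j$ is then $O(S^2/R_1)$. The conditions assumed above therefore hold until the series ends. At that time

$$\chi(|v|)=\log|q_j|+S+O(S/R_1^2),$$

so $|v|\ge R_1$.

Changing from $v=y-s_je_1+q_j$ to $v=y$ alters both $v/|v|$ and $\chi(|v|)$ by $O(a_0/R_1)=O(\delta)$. In the second series, (5.6) keeps $1\le|y|\le R_0$. This series ends with

$$\frac y{|y|}=\frac{q_j}{|q_j|}+O(\delta),\qquad \chi(|y|)=\log|q_j|+O(\delta).$$

Hence $y=q_j+O(\delta)$.

Finally, $1/\tau$ moves with $\nu=0$ and $u=-4e_2$ give $y=z_j+O(\delta)$. By (5.3), $F(y)\le\min F+C\delta$.

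*Step 5: the cost.* The number of moves is at most $1/\tau$ times a polynomial in $1/(p\delta)$. Each move takes time at most $\tau(R+1)$, or at most $\tau R/h$ Euler steps. Both bounds follow. ∎

## 6. The lower bound for white noise

**Theorem 6.1.** There are absolute constants $c,C>0$ with the following property. Let $N\ge1$, $L\ge64$ and $0<\delta\le1/64$. There exist $f\in\mathcal T_N(L)$ and a point $x(0)$ in the unit ball such that, for every $T$ and every measurable schedule with $B=\int_0^T\varepsilon(t)^2dt<\infty$, the solution of (1.1) satisfies

$$\mathbb P\{x(T)\in S_\delta(f)\}\le0.53+CB\exp\Big(-c\min\Big\{\frac1\delta,\sqrt{\frac{\log L}{\delta}}\Big\}\Big).$$

For $N=1$ the function $f$ also belongs to $\mathcal A(\delta)$.

*Proof.* *Step 1: the function.* Let $\alpha=1/16$ and $\zeta=2/L\le\alpha/2$. Choose $b_0\in C^1[0,\infty)$, with $|b_0'|\le L$, as follows.

- It decreases from $0$ to $-1$ on $[0,\zeta]$ and equals $-1$ on $[\zeta,2\alpha]$.
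- It increases to $1$ on $[2\alpha,3\alpha]$, stays equal to $1$ on an interval, and then decreases to $0$.
- It vanishes beyond $6\alpha$, and $\int_0^\infty b_0=0$.

Obtain $b_1$ from $b_0$ by lengthening by $2\delta$ each of the two intervals on which $b_0=\pm1$. Then

$$b_1=b_0\ \text{ on }[0,2\alpha],\qquad b_1(s+2\delta)\ge b_0(s)\ \text{ for }s\ge\zeta. \tag{6.1}$$

Define $g$ by $g(0)=0$, with $g'(x)=b_1(x)$ for $x\ge0$ and $g'(x)=-b_0(-x)$ for $x<0$. This is a nonpositive double well supported in $[-7\alpha,7\alpha]$. The right well is deeper by $2\delta$, so $S_\delta(g)\subset(0,1/2)$. We first take $N=1$, $f=g$ and $x(0)=-\alpha$.

*Step 2: time reversal.* Follow backward in time the solution of (1.1) that ends at $0$ at time $T$. This gives a process $X$ with

$$dX=g'(X)\,dt+dn(t),\qquad X(0)=0,$$

where $n$ is a continuous centred Gaussian process with independent increments and total variance $B$. Solutions driven by the same noise do not cross. Thus $x(T)>0$ if and only if $X(T)<-\alpha$. Put

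$$p_-=\mathbb P\{X(T)<-\alpha\},\qquad p_+=\mathbb P\{X(T)>\alpha\}.$$

The probability of success is at most $p_-$. We show that $p_-$ cannot be much larger than $p_+$.

Let $t_1$ be the first time at which $|X|=\alpha$. Let $t_{i+1}$ be the first time at which $|X|=\alpha$ after the first zero following $t_i$. On $[-\alpha,\alpha]$ the drift is odd, so the sign of $X(t_i)$ is fair and independent of $t_i$. The drift also points toward $0$ there. Itô's formula for $X^2$, applied from each of these zeros to the next $t_i$, therefore gives

$$\mathbb E\,\#\{i:t_i\le T\}\le B/\alpha^2. \tag{6.2}$$

Say that a path *survives* if it has no zero up to time $T$ and ends above $\alpha$. Let $u(t)$ and $\bar u(t)$ be the survival probabilities from the point $\alpha$ at time $t$, for the drifts $b_0$ and $b_1$ respectively. Decomposing according to the last $t_i\le T$ gives

$$p_-=\tfrac12\sum_i\mathbb E[u(t_i);t_i\le T],\qquad p_+=\tfrac12\sum_i\mathbb E[\bar u(t_i);t_i\le T]. \tag{6.3}$$

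*Step 3: a shift of the noise.* Set

$$\ell=\frac1{4000}\min\Big\{\frac1\delta,\sqrt{\frac{\log L}\delta}\Big\},\qquad V_0=\frac{\alpha^2}{8\ell},\qquad \lambda=e^{2\delta\alpha/V_0}=e^{256\delta\ell}.$$

Fix $t$. Let $Y$ start from $\alpha$ at time $t$, with drift $b_0$ until it first hits $\zeta$ and with drift $b_1$ afterwards. We claim that

$$\mathbb P\{Y\text{ survives}\}\le\lambda\bar u(t)+e^{-\ell}. \tag{6.4}$$

Let $V(s)$ be the variance of $n(s)-n(t)$, and let $t'$ be the first time at which $V=V_0$, or $T$ if there is none. Define the deterministic shift

$$k(s)=2\delta\,V(s\wedge t')/V_0.$$

Let $\tilde Y$ start from $\alpha$ with drift $b_1$ and noise $n+k$. Let $E$ be the event that $n(s)-n(t)\le\alpha/2$ throughout $[t,t']$. The Gaussian maximal inequality gives $\mathbb P(E^c)\le e^{-\ell}$.

On $E$ we have $b_0(Y)\le b_1(Y+k)$ until $Y$ hits $\zeta$. Before $t'$ this holds because $Y$ and $Y+k$ both lie in $[\zeta,2\alpha]$. After $t'$ it is (6.1). By comparison, $\tilde Y\ge Y+k$ until $Y$ hits $\zeta$. From then on the two drifts agree and $k$ is nondecreasing, so $\tilde Y\ge Y$. Thus, on $E$, survival of $Y$ implies survival of $\tilde Y$.

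By the Cameron–Martin formula, the law of $n+k$ has a density with respect to the law of $n$. At a path whose increment over $[t,t']$ is $\Delta$, this density is at most $\exp(2\delta\Delta/V_0)$. On $E$ the increment of $n+k$ is at most $\alpha/2+2\delta\le\alpha$. Hence $\mathbb P\{\tilde Y\text{ survives},E\}\le\lambda\bar u(t)$, which proves (6.4).

*Step 4: repeated returns.* A *trip* is a visit to $\zeta$ followed by a return to $\alpha$. Let $u_r(t)$ be the probability of surviving with fewer than $r$ trips under the drift $b_0$, so that $u_0=0$. We claim that

$$u_r(t)\le\lambda^r\big(\bar u(t)+re^{-\ell}\big).$$

The two drifts agree on $[0,\alpha]$. The strong Markov property at the end of the first trip, together with the claim for $r-1$, gives

$$u_r(t)\le\lambda^{r-1}\big(\mathbb P\{Y\text{ survives}\}+(r-1)e^{-\ell}\big).$$

Now (6.4) completes the induction.

The drift is nonpositive on $[0,\alpha]$. A path started at $\zeta$ therefore reaches $\alpha$ before $0$ with probability at most $\zeta/\alpha=32/L\le L^{-1/6}$. Take $r=\lceil6\ell/\log L\rceil$. Then $u\le u_r+e^{-\ell}$, and the choice of $\ell$ gives $\lambda^r\le e^{0.1}$. Consequently

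$$u(t)\le e^{0.1}\bar u(t)+Ce^{-\ell/2}.$$

By (6.2) and (6.3), $p_-\le e^{0.1}p_++CBe^{-\ell/2}$. Since $p_-+p_+\le1$, we obtain $p_-\le0.53+CBe^{-\ell/2}$.

*Step 5: higher dimensions.* For $N\ge2$, take $f(x)=g(\frac12-|x|)$ and $|x(0)|=\frac12+\alpha$. This function vanishes for $|x|\le1/16$ and belongs to $\mathcal T_N(L)$. The solution does not hit the origin, and $Z=\frac12-|x|$ satisfies

$$dZ=-g'(Z)\,dt-\frac{(N-1)\varepsilon^2}{2|x|}\,dt+\varepsilon\,dW_1$$

for a one-dimensional Wiener process $W_1$. By comparison, $Z$ stays below the one-dimensional solution started at $-\alpha$. Success requires $Z(T)>0$, so the same bound holds. ∎

**Remark 6.1.** The bound is linear in $B$. It therefore holds, with $\mathbb EB$ in place of $B$, for random schedules independent of $W$.

**Remark 6.2.** The truncation plays no part in Steps 2–4. We may instead keep $b_0=1$ beyond $3\alpha$ and choose its zeros to be simple. Then $g$ grows linearly and has three nondegenerate critical points, as in the double well of [1]. Adding $x_2^2+\dots+x_N^2$ gives the same lower bound in every dimension under the hypotheses of [1].

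## 7. Conclusions

On the classes considered here, the superpolynomial cost of (1.1) comes from the choice of white noise. No schedule with bounded $\varepsilon$ removes it. Another forcing, also independent of $f$ and containing a single random number, makes the time polynomial. In one dimension its time is optimal up to a logarithm.

Theorem 5.3 concerns what equation (1.2) can do, and is not a competitive algorithm. Its forcing has large amplitude and speed, and its polynomial has high degree. A grid search that is allowed to compare values is much cheaper. Some polynomial cost is unavoidable, since for fixed $L$ any method needs at least of order $\delta^{-N/2}$ evaluations [15]. Theorem 6.1 concerns a single trajectory in continuous time, and does not cover the branching algorithm SIGMA of [1].

Two questions remain open. For $N\ge2$ our construction uses the fact that $f$ is constant far from the origin, and we do not know whether polynomial time is possible for all functions with quadratic growth. We also do not know whether the exponent $\delta^{-1/2}$ in Theorem 6.1 can be raised to $\delta^{-1}$ when $L$ is fixed.
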